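# DECONVOLUTION FROM REPLICATED MEASUREMENTS WITH UNKNOWN AND DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study deconvolution from two replicates whose errors are independent of the target but have an unknown joint law, so that they may depend on each other. For centered error laws within a bounded density ratio of a log-concave law, the target is identified if and only if the conditional error variance, given the difference of the replicates, has essential infimum zero. On each such class we find the minimax rate for the variance of the target, under a fourth moment bound. For the density we consider Sobolev classes of order $\beta$ with bounded variance and sufficiently large radius. If the errors are bounded and centered, and put mass of order at least $h^\gamma$ within distance $h$ of the corner where the replicates disagree most, the minimax rate for $\beta\ge1/2$ is $n^{-2\beta/(2\beta+\gamma+1)}+n^{-4/(\gamma+4)}$. It is attained with no further knowledge of the error law. If each error has a single singularity of known order $\alpha$ at the origin and the dependence is smooth, the rate $n^{-2\beta/(2\beta+2\alpha+1)}$ of known independent errors is attained for every $\beta>0$, and it is minimax for $\alpha\ge1$.

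*Key words and phrases:* Blind deconvolution, components of variance, copula, correlated measurement errors, identifiability, minimax rate, repeated measurements.

## 1. Model and Assumptions

In density deconvolution one wants to recover the density $f_X$ of a variable that is seen only through additive noise. We consider two measurements per subject,

$$Y_{j,k}=X_j+\varepsilon_{j,k},\qquad j=1,\dots,n,\quad k=1,2. \tag{1.1}$$

The $X_j$ are i.i.d. The pairs $(\varepsilon_{j,1},\varepsilon_{j,2})$ are i.i.d. with law $G$ and are independent of the $X_j$. The law $G$ is unknown and need not be a product. We drop the index $j$ for a generic subject and write $g^{ft}(t)=\int e^{itx}g(x)dx$.

Meister and Neumann (2010) treat (1.1) for independent errors with a known density $f_\varepsilon$. They assume $\sup_\tau|f_\varepsilon^{ft}(\tau)f_\varepsilon^{ft}(t-\tau)|\ge C(1+|t|)^{-\alpha}$ and obtain a mean integrated squared error (MISE) of order

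$$n^{-2\beta/(2\beta+2\alpha+1)} \tag{1.2}$$

for $\beta$-smooth targets. This is the classical rate of Fan (1991), and it holds even when $f_\varepsilon^{ft}$ has zeros. Without replicates, zeros can slow the rate; see Hall and Meister (2007) and Belomestny and Goldenshluger (2021).

Replicates also allow the error law to be unknown. This goes back to Kotlarski (1967) and was developed by Li and Vuong (1998), Neumann (2007), Delaigle, Hall and Meister (2008), Evdokimov and White (2012) and Comte and Kappus (2015). Building on Gassiat, Le Corff and Lehéricy (2022), Capitao-Miniconi, Gassiat and Lehéricy (2024) allow essentially arbitrary error marginals, with a logarithmic minimax rate for compactly supported targets. These results assume that the two errors are independent. Schennach (2004) uses a conditional mean restriction instead, which still makes them uncorrelated.

That assumption is often doubtful in applications; see Wang, Carroll and Liang (1996). It cannot simply be deleted. An additive error shared by both replicates cannot be told apart from $X$, and for normal errors the correlation is confounded with the variance of $X$. We show that for many other error laws neither independence nor knowledge of the law is needed. Four examples illustrate the results.

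(a) Each error is a centered sum of $\alpha$ independent uniform variables of unknown range. The copula is unknown and has a density bounded away from zero.

(b) Each error is centered and takes finitely many values, and every pair of values has positive probability.

(c) The errors are Laplace ($\alpha=2$), or gamma with integer shape $\alpha$, with unknown scale. The unknown copula has a positive $C^\infty$ density on $[0,1]^2$. For Laplace errors, nondegenerate Gaussian copulas are also allowed.

(d) The errors are centered, and their joint density is within a factor $\kappa>1$ of $f_\varepsilon(e_1)f_\varepsilon(e_2)$, where $f_\varepsilon(x)\propto\exp(-|x|^r)$ and $r\ge1$.

In (a), we attain the rate (1.2) for $1/2\le\beta\le2+1/\alpha$. For smoother targets our rate stays at $n^{-2/(\alpha+2)}$. This saturation is real: for uniform errors it is forced by arbitrarily small departures from the independent model. In (b) we attain the error-free rate for $\beta\ge1/2$, and in (c) the rate (1.2) for all $\beta>0$. In (d), the law of $X$ is identified if and only if $r>2$.

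To explain the idea, put

$$D=Y_1-Y_2=\varepsilon_1-\varepsilon_2,\qquad U=\frac{\varepsilon_1+\varepsilon_2}{2},\qquad W=\frac{Y_1+Y_2}{2}=X+U .$$

Let $\phi$, $\Phi$ and $\psi$ be the characteristic functions of $X$, $(\varepsilon_1,\varepsilon_2)$ and $(Y_1,Y_2)$. Then

$$\psi(t+\tau,-\tau)=\phi(t)\,\Phi(t+\tau,-\tau)=\phi(t)\,\mathbb E\,e^{it\varepsilon_1+i\tau D}.$$

Meister and Neumann (2010) observed that $\tau$ is free, and chose it to make the last factor large. We choose it so that this factor hardly depends on $G$. If $\tau=-is$ and $s\to\infty$, the weight $e^{sD}$ selects the pairs that disagree most, and for bounded errors these are nearly free of noise, up to a shift. If $\tau\to\infty$ along the real axis, only the singularity of the error density contributes, and finitely many numbers describe it to sufficient accuracy.

We use three sets of conditions, with $B\ge1$ throughout. The first restricts the dependence only at one corner.

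**(C)** $\mathbb EU=0$ and $\mathbb EU^2\le B$. There are unknown $a_1,a_2$ with $\varepsilon_1\le a_1$ and $\varepsilon_2\ge a_2$ almost surely, and $\Delta=(a_1-\varepsilon_1)+(\varepsilon_2-a_2)$ satisfies $P(\Delta\le h)\ge h^\gamma/B$ for $0<h\le1$.

Here $\gamma\ge0$, and we denote the class by $\mathcal G_C(\gamma,B)$. We have $\gamma=2\alpha$ in (a) and $\gamma=0$ in (b).

For the second condition, let $\alpha>0$ and let $K$ be a positive integer. For $0<x,y\le1$ set

$$F(x,y)=(xy)^{-\alpha}\Phi(1/x,-1/y),\qquad F_0(x)=x^{-\alpha}\Phi(1/x,0).$$

**(S)** There are unknown complex polynomials $P$ and $P_0$, of total degree less than $K$ and with coefficients bounded by $B$, such that $|P(0,0)|\ge1/B$, $|P_0(0)|\ge1/B$ and

$$|F(x,y)-P(x,y)|\le B\max(x,y)^K,\qquad |F_0(x)-P_0(x)|\le Bx^K .$$

This class is $\mathcal G_S(\alpha,K,B)$. Here the location of $X$ is fixed by placing the singularity of the errors at zero. Example (c) satisfies (S) for every $K$, with a suitable $B$; see the end of Section 6.

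The third condition describes a neighborhood of a reference law $G_*$.

**(N)** Under $G_*$, $\mathbb EU=0$, and $U$ given $D=d$ has a log-concave density $g_d$. The law $G$ satisfies $1/\kappa\le dG/dG_*\le\kappa$ and $\mathbb E_GU=0$.

This class is $\mathcal G_N(G_*,\kappa)$. Every centered log-concave density on $\mathbb R^2$ can serve as the reference.

Several ingredients have precedents. Conditioning on differences is classical for location models (Pitman (1939)). The use of extreme observations is a form of identification at infinity (Chamberlain (1986)). Butucea and Matias (2005) learn a noise parameter from high frequencies. In blind multichannel deconvolution, common zeros of the channels are the known obstruction (Xu et al. (1995)), and our lower bounds create such zeros.

## 2. Identification

Let $\nu_d$ be the conditional law of $U$ given $D=d$. We call $G$ *pinched* if, for every $h>0$, there is positive probability that $\nu_D$ gives mass at least $1-h$ to some interval of length $h$. Laws satisfying (C) are pinched. In this section the law of $X$ is arbitrary.

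**Theorem 2.1.** (i) *Suppose that $(X,G)$ and $(X',G')$ give the same law of $(Y_1,Y_2)$, and that $G$ and $G'$ are pinched. Then $X'$ has the law of $X+c$ for a constant $c$. If $\mathbb EU=0$ under both error laws, then $c=0$.*

(ii) *Suppose that $G$ has a density, bounded away from zero and infinity, with respect to a product $Q_1\otimes Q_2$ of probability laws. If $\int e^{\lambda x^2}dQ_k(x)<\infty$ for all $\lambda>0$ and $k=1,2$, then $G$ is pinched.*

Thus tails lighter than those of every normal law suffice under bounded dependence. For log-concave references, being pinched is also necessary. Let $\mu(d)$ and $\sigma(d)$ be the mean and standard deviation of $g_d$, and put

$$p(h)=G_*\{\sigma(D)\le h\}.$$

**Theorem 2.2.** *Let $\kappa>1$ and let $G$ range over $\mathcal G_N(G_*,\kappa)$. The law of $(Y_1,Y_2)$ determines that of $X$ if and only if $p(h)>0$ for all $h>0$. If this condition fails, two infinitely differentiable target densities with different variances give the same law of the data.*

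## 3. Density Estimation

We assume that $f_X$ belongs to

$$\mathcal S(\beta,L)=\Big\{f:\ f\text{ is a density with variance at most }L,\ \int(1+|t|)^{2\beta}|f^{ft}(t)|^2dt\le L\Big\}.$$

We begin with condition (C). Order the subjects so that $D_{(1)}\ge\dots\ge D_{(n)}$, breaking ties by index, and let

$$m(s)=\max\{m\le n:\ D_{(1)}-D_{(m)}\le m^{-1/s}\}.$$

Put $m_1=m(2\beta+1)$, $m_2=m(4)$ and $h=m_1^{-1/(2\beta+1)}$. Let $J_k$ consist of the first $m_k$ subjects in this order. We write $\bar W_k$ for the average of the $W_j$ over $J_k$, and $\bar W$ for the average over all subjects. Define

$$\widehat\varphi_k(t)=\frac1{m_k}\sum_{j\in J_k}\exp\{it(W_j-\bar W_k+\bar W)\},\qquad k=1,2 .$$

The function $\widehat\varphi_1$ is still blurred by a small unknown error. We correct it by a polynomial, fitted to $\widehat\varphi_2$ at low frequencies. Let $\mathcal Q$ be the set of functions

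$$q(t)=1+\sum_{2\le l<\beta}q_l(ith)^l,\qquad q_l\in[-2^{l+2},2^{l+2}].$$

Let $\widehat q$ be a measurable minimizer of $\int_{-1}^1|q\widehat\varphi_1-\widehat\varphi_2|^2$ over $\mathcal Q$, so that $\widehat q=1$ if $\beta\le2$. Our estimator is

$$\widehat f_{X,n}(x)=\frac1{2\pi}\int_{-1/h}^{1/h}e^{-itx}\,\widehat q(t)\widehat\varphi_1(t)\,dt . \tag{3.1}$$

It depends only on the data and on $\beta$.

**Theorem 3.1.** *For $\beta\ge1/2$ and $\gamma\ge0$,*

$$\sup_{f_X\in\mathcal S(\beta,L)}\ \sup_{G\in\mathcal G_C(\gamma,B)}\mathbb E\|\widehat f_{X,n}-f_X\|_{L_2(\mathbb R)}^2=O\big\{n^{-2\beta/(2\beta+\gamma+1)}+n^{-4/(\gamma+4)}\big\}.$$

For $\gamma=2\alpha$ the first term is (1.2). It is the dominant term exactly when $\beta\le2+2/\gamma$.

We turn to condition (S). Laplace errors are not pinched, so by Theorem 2.2 a bound on the density ratio does not identify the target. Smoothness of the dependence does. For $t\ge0$ and $0<y\le1$, put $x_t(y)=y/(1+ty)$ and

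$$Z(t,y)=\{x_t(y)\,y\}^{-\alpha}\,\psi(t+1/y,-1/y)=\phi(t)\,F(x_t(y),y). \tag{3.2}$$

Split the sample into two halves. Let $\widehat\psi_1,\widehat\psi_2$ be their empirical characteristic functions, and $\widehat Z_1,\widehat Z_2$ the corresponding versions of $Z$. Take

$$T=n^{1/(2\beta+2\alpha+1)},\qquad \lambda=T^{-1/(8\alpha+4)} .$$

For large $n$, the estimator is constructed in three steps.

First we estimate $P$. Let $\widehat A(t)=\sum_{l=1}^K(-1)^{l-1}\binom Kl\widehat Z_1(t,l\lambda)$, which extrapolates $\widehat Z_1$ to $y=0$. Let $\widehat P$ be a measurable minimizer of

$$\int_0^1\!\!\int_1^2\big|\widehat A(t)\,R(x_t(\lambda z),\lambda z)-\widehat A(0)\,\widehat Z_1(t,\lambda z)\big|^2dz\,dt \tag{3.3}$$

over the polynomials $R$ of degree less than $K$ with coefficients bounded by $B$ and $|R(0,0)|\ge1/B$.

Next we form the pilot estimator

$$\widetilde\phi(t)=\widehat Z_2(t,\lambda^2)\big/\widehat P(x_t(\lambda^2),\lambda^2).$$

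Finally we reduce its variance. Let $\mathcal C$ be the set of functions $q(1/t)\,t^\alpha\widehat\psi_1(t,0)$, where $q$ is a complex polynomial of degree less than $K$ with coefficients bounded by $(2B)^{2K}$. On $[0,\sqrt T)$ put $\check\phi=\widetilde\phi$. On $[\sqrt T,T]$ let $\check\phi$ be the projection of $\widetilde\phi$ onto the compact convex set $\mathcal C$ in $L_2[\sqrt T,T]$. Define

$$\check f_{X,n}(x)=\frac1\pi\,\mathrm{Re}\int_0^Te^{-itx}\check\phi(t)\,dt . \tag{3.4}$$

**Theorem 3.2.** *For $\alpha,\beta>0$ and $K\ge(8\alpha+4)\beta$,*

$$\sup_{f_X\in\mathcal S(\beta,L)}\ \sup_{G\in\mathcal G_S(\alpha,K,B)}\mathbb E\|\check f_{X,n}-f_X\|_{L_2(\mathbb R)}^2=O\big\{n^{-2\beta/(2\beta+2\alpha+1)}\big\}.$$

Neither theorem restricts the zeros of $\phi$. The estimator (3.4) uses $\alpha$, $\beta$, $K$ and $B$. We do not study adaptation to $\beta$, nor rates for general unbounded errors with several singular points.

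## 4. Variance Estimation

Under (1.1), $\mathrm{Cov}(Y_1,Y_2)=\mathrm{Var}(X)+\mathrm{Cov}(\varepsilon_1,\varepsilon_2)$. The analysis of variance estimator of $v_X=\mathrm{Var}(X)$ is therefore inconsistent when the errors are correlated. Under (N), the attainable accuracy is governed by

$$h_n=\sup\{h>0:\ n\,p(h)\,h^4\le1\}.$$

This sequence is positive, finite and nonincreasing. It tends to zero exactly when the condition of Theorem 2.2 holds.

Let $\mathcal M(L)$ be the class of densities with fourth central moment at most $L$. Let $\widehat v_n$ be the sample variance of $W_j-\mu(D_j)$ over the subjects with $\sigma(D_j)\le2h_n$, and set $\widehat v_n=0$ if there are fewer than two. This estimator uses $G_*$ but not $G$.

**Theorem 4.1.** *For every reference law in* (N) *and every $\kappa>1$,*

$$\sup_{f_X\in\mathcal M(L)}\ \sup_{G\in\mathcal G_N(G_*,\kappa)}\mathbb E(\widehat v_n-v_X)^2=O(h_n^4).$$

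If $G_*$ is uniform on $[-1/2,1/2]^2$, then $p(h)\asymp h^2$ for small $h$, and $h_n^4\asymp n^{-2/3}$. In example (d) with $r>2$, we have $h_n^4\asymp(\log n)^{-2(r-2)/r}$.

## 5. Lower Asymptotic Risk Bounds

The main tool is a lemma on log-concave densities. A small relative change gives the Fourier transform of such a density a zero at any sufficiently high frequency, and that zero can then be moved.

**Lemma 5.1.** *For each $\kappa>1$ there are constants $N_0\ge2$ and $0<\vartheta_1<\vartheta_0=1$ with the following property. Let $g$ be a log-concave density with standard deviation $\sigma$, and let $\omega\ge N_0/\sigma$. Then there are an integrable function $w$ and densities $g^{(0)},g^{(1)}$, both with the same mean as $g$, such that*

$$g/\kappa\le g^{(k)}\le\kappa g,\qquad (g^{(k)})^{ft}(t)=(1-\vartheta_kt^2/\omega^2)\,w^{ft}(t),\qquad k=0,1 .$$

We apply the lemma, with one common $\omega$, to all $g_d$ with $\sigma(d)>h$. The quadratic factor can then be exchanged between the error and the target, and only subjects with $\sigma(D)\le h$ reveal the exchange.

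For a class $\mathcal G$ of error laws, let

$$R_n(\mathcal G)=\inf_{\widetilde f}\ \sup_{f_X\in\mathcal S(\beta,L)}\ \sup_{G\in\mathcal G}\mathbb E\|\widetilde f-f_X\|^2_{L_2(\mathbb R)},$$

where the infimum is over all estimators. Below, $c>0$ does not depend on $n$.

**Theorem 5.1.** *Let $\beta>0$ and let $L$ be sufficiently large. For every reference law in* (N) *and every $\kappa>1$,*

$$\inf_{\widetilde v}\ \sup_{f_X\in\mathcal M(L)}\ \sup_{G\in\mathcal G_N(G_*,\kappa)}\mathbb E(\widetilde v-v_X)^2\ge c\,h_n^4,\qquad R_n\{\mathcal G_N(G_*,\kappa)\}\ge c\,h_n^4 .$$

We also need bounds for known error laws. Those of Meister and Neumann (2010) require polynomially heavy error tails, so we prove the ones used here.

**Theorem 5.2.** *Let $\beta>0$, $n\ge2$, and let $L$ be sufficiently large.*

(i) *For $\gamma>0$ and $B\ge1$,*
$$R_n\{\mathcal G_C(\gamma,B)\}\ge c\,\{n^{-2\beta/(2\beta+\gamma+1)}+n^{-4/(\gamma+4)}\}.$$

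(ii) *Let $G$ be the product of two standard gamma laws of shape $\alpha\ge1$. Then $G\in\mathcal G_S(\alpha,K,B)$ for large $B$, and $R_n(\{G\})\ge c\,n^{-2\beta/(2\beta+2\alpha+1)}$.*

(iii) *Let $G$ be uniform on $[-1/2,1/2]^2$. Then $R_n(\{G\})\ge c\,(n\log n)^{-2\beta/(2\beta+3)}$.*

Hence, for large $L$, the rates in Theorems 3.1 and 4.1 are minimax; for $\gamma=0$ the former is the error-free rate. The rate in Theorem 3.2 is minimax when, in addition, $\alpha\ge1$ and $B$ is large.

**Remark 1.** Let $G_*$ be uniform on $[-1/2,1/2]^2$, so that $\mathcal G_N(G_*,\kappa)\subset\mathcal G_C(2,2\kappa)$. For $\beta\ge3$ the minimax MISE on this neighborhood is of exact order $n^{-2/3}$, however close $\kappa$ is to one. For $1/2\le\beta<3$ our bounds on this smaller class leave a logarithmic gap. They show that (3.1) loses at most a logarithmic factor against the best estimator that knows the errors to be independent and uniform.

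## 6. Proofs

The constants $C$ and $c$ may change from line to line. They depend only on the parameters of the classes.

**Proof of Theorem 2.1.** (i) The law of $D$ is the same in both models. Conditioning $W$ on $D$ gives $\phi\,\nu_d^{ft}=\phi'\,(\nu_d')^{ft}$ for almost all $d$, where primes refer to the second model.

Since $G$ is pinched, there are such points $d_m$, and numbers $b_m$, with $e^{-itb_m}\nu_{d_m}^{ft}(t)\to1$ for all $t$. Hence

$$\phi'(t)\,e^{-itb_m}(\nu'_{d_m})^{ft}(t)\to\phi(t).$$

This gives $|\phi|\le|\phi'|$, and by symmetry $|\phi|=|\phi'|$.

Near zero, the characteristic functions $e^{-itb_m}(\nu'_{d_m})^{ft}(t)$ converge to the continuous function $\phi/\phi'$. The corresponding laws are therefore tight. A subsequential limit has a characteristic function of modulus one near zero, so it is a point mass. Thus $\phi'(t)=e^{ict}\phi(t)$ for all $t$.

Comparing the characteristic functions of $W$ gives $\mathbb Ee^{itU}=e^{ict}\mathbb Ee^{itU'}$ near zero. If both means vanish, differentiation shows that $c=0$.

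(ii) A density ratio in $[1/\kappa,\kappa]$ preserves the null sets of $D$, and changes the conditional laws by a factor of at most $\kappa^2$. It therefore preserves the property of being pinched, and we may take $G=Q_1\otimes Q_2$.

Let $\Lambda(s)=\log\mathbb Ee^{s\varepsilon_1}$. The inequality $sx\le\lambda x^2+s^2/(4\lambda)$ gives $\Lambda(s)=o(s^2)$ as $s\to\infty$. Hence $\inf_s\Lambda''(s)=0$.

Tilt $G$ by the density $e^{sD}/\mathbb Ee^{sD}$. This changes neither the null sets nor the laws $\nu_d$. Under the tilted law the errors are still independent, and $\varepsilon_1$ has variance $\Lambda''(s)$. Since $U=\varepsilon_1-D/2$, the tilted mean of $\mathrm{Var}(U\mid D)$ is at most $\Lambda''(s)$. So $\mathrm{Var}(U\mid D)$ has essential infimum zero, and Chebyshev's inequality shows that $G$ is pinched. ∎

**Proof of Theorem 2.2.** If $p(h)>0$ for all $h$, then $G_*$ is pinched by Chebyshev's inequality. So is every member of $\mathcal G_N(G_*,\kappa)$, and Theorem 2.1(i) applies. Otherwise $p(h)=0$ for some $h\le1$. The two models constructed in the proof of Theorem 5.1 then give the same law of the data, by (6.7). ∎

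**Proof of Theorem 3.1.** Let $\mathbb E_\varepsilon$ denote expectation given all the errors. Under it, $J_1$, $J_2$ and $h$ are fixed, and the $X_j$ are i.i.d. Write $\|\cdot\|_{(S)}$ for the norm of $L_2[-S,S]$. Put $\Delta_0=\min_j\Delta_j$ and $\Delta_*=\min(1,\Delta_0)$.

We have $\Delta_j=a_1-a_2-D_j$ and $|U_j-(a_1+a_2)/2|\le\Delta_j/2$. By the definition of $m(s)$,

$$|U_j-\bar U_1|\le\Delta_0+h\quad(j\in J_1),\qquad |U_j-\bar U_2|\le\Delta_0+m_2^{-1/4}\quad(j\in J_2). \tag{6.1}$$

Define $\eta_k(t)=m_k^{-1}\sum_{j\in J_k}\exp\{it(U_j-\bar U_k)\}$.

*Step 1: stochastic error.* Let $\xi_k=\bar X-\bar X_k+\bar U$, so that $\mathbb E_\varepsilon\xi_k^2\le L/m_k+\bar U^2$. The variable $e^{-it\xi_k}\widehat\varphi_k(t)$ is an average of $m_k$ conditionally independent terms of modulus one. Its conditional mean is $\phi(t)\eta_k(t)$. Therefore

$$\mathbb E_\varepsilon|\widehat\varphi_k(t)-\phi(t)\eta_k(t)|^2\le2/m_k+2t^2|\phi(t)|^2\,\mathbb E_\varepsilon\xi_k^2 .$$

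Since $\beta\ge1/2$, we have $\int_{-S}^St^2|\phi|^2\le LS$. Hence

$$\mathbb E_\varepsilon\|\widehat\varphi_k-\phi\eta_k\|_{(S)}^2\le CS(m_k^{-1}+\bar U^2).$$

Put $e_1=\|\widehat\varphi_1-\phi\eta_1\|_{(1/h)}$ and $e_2=\|\widehat\varphi_2-\phi\|_{(1)}$. The numbers $U_j-\bar U_2$, $j\in J_2$, average to zero. So (6.1) gives $|\eta_2-1|\le C(m_2^{-1/2}+\Delta_*^2)$ on $[-1,1]$. As $1\le1/h\le n^{1/(2\beta+1)}$, we obtain

$$\mathbb E_\varepsilon(e_1^2+e_2^2)\le C\{h^{2\beta}+m_2^{-1}+\Delta_*^4+n^{1/(2\beta+1)}\bar U^2\}. \tag{6.2}$$

*Step 2: approximation.* We show that some $q^*\in\mathcal Q$ satisfies

$$e_3:=\|\phi\,(q^*\eta_1-1)\|_{(1/h)}\le C\{h^\beta+\Delta_*^{\min(\beta,2)}\}. \tag{6.3}$$

If $\Delta_0>h$, take $q^*=1$. By (6.1), $|\eta_1(t)-1|\le2\min(1,t^2\Delta_0^2)$, which gives (6.3).

If $\Delta_0\le h$, the numbers $V_j=(U_j-\bar U_1)/h$, $j\in J_1$, lie in $[-2,2]$ and average to zero. The function $M(z)=m_1^{-1}\sum_{j\in J_1}e^{zV_j}$ thus satisfies $|M(z)-1|\le e-2$ for complex $|z|\le1/2$. In particular $|1/M|\le4$ there. By Cauchy's estimate, the real Taylor coefficients $1,0,q_2,q_3,\dots$ of $1/M$ satisfy $|q_l|\le2^{l+2}$. Use those with $l<\beta$ to define $q^*$.

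As a function of $z=ith$, the difference $q^*\eta_1-1$ is entire and bounded by $C$ on the unit disc. It has a zero of order at least $\beta$ at the origin. Schwarz's lemma gives $|q^*\eta_1-1|\le C|th|^\beta$ for $|t|\le1/h$, and (6.3) follows.

*Step 3: the fitted polynomial.* Let $E=e_1+e_2+e_3$. All members of $\mathcal Q$ are bounded by $C$ on $[-1/h,1/h]$, so $\|q^*\widehat\varphi_1-\phi\|_{(1/h)}\le CE$. Since $\widehat q$ is a minimizer,

$$\|(\widehat q-q^*)\widehat\varphi_1\|_{(1)}\le2\|q^*\widehat\varphi_1-\widehat\varphi_2\|_{(1)}\le CE .$$

The identity

$$(\widehat q-q^*)\phi=q^*(\widehat q-q^*)\widehat\varphi_1-(\widehat q-q^*)(q^*\widehat\varphi_1-\phi)$$

now yields $\|(\widehat q-q^*)\phi\|_{(1)}\le CE$. The variance bound implies

$$|\phi(t)|\ge1-Lt^2/2\ge1/2\qquad\text{for }|t|\le t_0:=\min(1,L^{-1/2}). \tag{6.4}$$

All norms on the polynomials of degree less than $\beta$ are equivalent. Hence $|\widehat q(t)-q^*(t)|\le CE(1+|t|)^\beta$ for all real $t$. By the Sobolev condition,

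$$\|\widehat q\widehat\varphi_1-\phi\|_{(1/h)}\le Ce_1+\|(\widehat q-q^*)\phi\eta_1\|_{(1/h)}+e_3\le CE .$$

Also $\int_{|t|>1/h}|\phi|^2\le Lh^{2\beta}$. Parseval's identity, (6.2) and (6.3) give

$$\mathbb E_\varepsilon\|\widehat f_{X,n}-f_X\|_{L_2(\mathbb R)}^2\le C\big\{m_1^{-2\beta/(2\beta+1)}+\Delta_*^{2\beta}+m_2^{-1}+\Delta_*^4+n^{1/(2\beta+1)}\bar U^2\big\}. \tag{6.5}$$

*Step 4: averaging over the errors.* The last term in braces has expectation at most $Bn^{-2\beta/(2\beta+1)}$.

Fix $s\in\{2\beta+1,4\}$ and put $u=n^{-1/(s+\gamma)}$. The number of subjects with $\Delta_j\le u$ is binomial, with mean at least $u^{-s}/B$. By Chernoff's bound it is at least $m=\lceil u^{-s}/(2B)\rceil$, except on an event of probability at most $\exp\{-u^{-s}/(8B)\}$.

Note that $1\le m\le u^{-s}$. Outside the exceptional event we therefore have $\Delta_*\le u$ and $D_{(1)}-D_{(m)}\le u\le m^{-1/s}$. So $m(s)\ge m$, and $m(s)^{-1/s}\le Cu$. On the exceptional event, the first four terms in braces are at most one each.

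Use $s=2\beta+1$ for the first two terms of (6.5), and $s=4$ for the next two. ∎

**Proof of Theorem 3.2.** Put $\delta=\lambda^K+\lambda^{-2\alpha}n^{-1/2}$. The choices of $T$, $\lambda$ and $K$ give

$$\lambda^{-2}\le\sqrt T,\qquad\lambda^{-4\alpha}\le\sqrt T,\qquad T^{2\alpha+1}/n=T^{-2\beta},\qquad\delta\le2T^{-\beta}.$$

We take $n$ so large that $\max(K,2)\lambda\le1$, and that every polynomial admitted in (3.3) has modulus at least $1/(2B)$ on $[0,\lambda^2]^2$.

*Step 1: the error of $\widehat P$.* Let $c_*=P(0,0)$. The $K$th derivative of $y\mapsto P(x_t(y),y)$ is bounded uniformly in $t,y\in[0,1]$. Its $K$th difference at zero with step $\lambda$ is thus $O(\lambda^K)$. By (S) and (3.2),

$$\mathbb E\widehat A(t)=c_*\phi(t)+O(\lambda^K),\qquad t\in[0,1].$$

For $t\le1$ and $y\ge\lambda$, the variable $\widehat Z_1(t,y)$ is an average of i.i.d. terms bounded by $C\lambda^{-2\alpha}$. Hence

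$$\widehat A(t)-c_*\phi(t)\qquad\text{and}\qquad\widehat Z_1(t,\lambda z)-\phi(t)P(x_t(\lambda z),\lambda z)$$

have fourth absolute moments $O(\delta^4)$, uniformly in $t\in[0,1]$ and $z\in[1,2]$.

Let $\|\cdot\|_*$ be the $L_2$-norm in (3.3), and suppress the arguments. We have

$$\widehat AP-\widehat A(0)\widehat Z_1=(\widehat A-c_*\phi)P-c_*(\widehat Z_1-\phi P)-\{\widehat A(0)-c_*\}\widehat Z_1 .$$

By the Cauchy–Schwarz inequality, $\mathbb E\|\widehat AP-\widehat A(0)\widehat Z_1\|_*^2\le C\delta^2$. Since $\widehat P$ is a minimizer, and $\widehat P-P$ is bounded,

$$\|c_*\phi(\widehat P-P)\|_*\le2\|\widehat AP-\widehat A(0)\widehat Z_1\|_*+C\|\widehat A-c_*\phi\|_* .$$

Therefore $\mathbb E\|\phi(\widehat P-P)\|_*^2\le C\delta^2$.

Now consider $\widetilde R(z,v)=(\widehat P-P)(\lambda z-\lambda^2v,\lambda z)$, a polynomial of degree less than $K$. The point $(x_t(\lambda z),\lambda z)$ corresponds to $v=tz^2/(1+t\lambda z)$. For $z\in[1,2]$ and $t\in[0,t_0]$, we have $1/4\le\partial v/\partial t\le4$, and $v$ covers $[0,t_0/2]$. By (6.4), the $L_2$-norm of $\widetilde R$ on the fixed rectangle $[1,2]\times[0,t_0/2]$ is at most $C\|\phi(\widehat P-P)\|_*$. By equivalence of norms, the same bound holds for $\sup_{[0,1]^2}|\widetilde R|$.

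For every $t\ge0$, the point $(x_t(\lambda^2),\lambda^2)$ corresponds to $z=\lambda$ and some $v\in[0,1]$. Together with (S), this gives

$$\mathbb E\sup_{t\ge0}\big|(\widehat P-F)(x_t(\lambda^2),\lambda^2)\big|^2\le C\delta^2 . \tag{6.6}$$

*Step 2: the pilot estimator.* Write $\widetilde\phi-\phi=\zeta_0+\zeta$, where $\zeta_0=\phi\,(F/\widehat P-1)$ and

$$\zeta(t)=a(t)\,(\widehat\psi_2-\psi)(t+\lambda^{-2},-\lambda^{-2}),\qquad a(t)=\frac{\lambda^{-2\alpha}(t+\lambda^{-2})^\alpha}{\widehat P(x_t(\lambda^2),\lambda^2)}.$$

The function $a$ depends only on the first half of the sample, and $|a(t)|^2\le C\sqrt T(t+\sqrt T)^{2\alpha}$. From this and (6.6),

$$\mathbb E\int_0^T|\zeta_0|^2\le CT^{-2\beta},\qquad\mathbb E\int_0^{\sqrt T}|\zeta|^2\le CT^{\alpha+1}/n\le CT^{-2\beta}.$$

*Step 3: the projection.* We work in $L_2[\sqrt T,T]$. Let $\Pi$ be the orthogonal projection onto the span of $\mathcal C$, whose dimension is at most $K$. Projection onto $\mathcal C$ is nonexpansive, and is unchanged if $\Pi$ is applied first. Hence

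$$\|\check\phi-\phi\|\le\mathrm{dist}(\phi,\mathcal C)+\|\zeta_0\|+\|\Pi\zeta\| .$$

On the complex disc $|x|\le1/(4B^2)$ we have $|P_0(x)|\ge2/(3B)$. The Taylor polynomial $q^*$ of $1/P_0$ of degree $K-1$ thus has coefficients bounded by $(2B)^{2K}$. It satisfies $|q^*(x)F_0(x)-1|\le Cx^K$ on $(0,1]$. Since $t^\alpha\psi(t,0)=\phi(t)F_0(1/t)$,

$$\mathbb E\,\mathrm{dist}^2(\phi,\mathcal C)\le C(T^{-K}+T^{2\alpha+1}/n)\le CT^{-2\beta}.$$

Condition on the first half of the sample, and let $e$ be a unit vector in the span of $\mathcal C$. Then $\langle\zeta,e\rangle$ is a centered average of i.i.d. terms $\exp(iD_j/\lambda^2)\int\overline{e(t)}a(t)\exp(itY_{j,1})dt$. The characteristic function of $Y_1$ is bounded in modulus by $|\phi|$. So the conditional variance is at most

$$\frac Cn\iint|ea|(t)\,|ea|(s)\,|\phi(t-s)|\,dt\,ds\le\frac Cn\|ea\|^2\int_{-T}^T|\phi|\le\frac Cn\,T^{2\alpha+1/2}\,T^{1/2}.$$

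Summing over an orthonormal basis gives $\mathbb E\|\Pi\zeta\|^2\le CT^{-2\beta}$. Finally, $\int_T^\infty|\phi|^2\le LT^{-2\beta}$, and Parseval's identity completes the proof. ∎

For the remaining proofs we use two standard facts; see Lovász and Vempala (2007, Section 5). A log-concave density $g$ with mean $\mu$ and standard deviation $\sigma$ satisfies

$$1/8\le\sigma\|g\|_\infty\le1,\qquad\int(x-\mu)^4g(x)\,dx\le C\sigma^4,$$

where $C$ is universal.

**Proof of Theorem 4.1.** Let $h=2h_n$, so that $np(h)h^4>1$. The number $N$ of selected subjects is binomial, with success probability at least $p(h)/\kappa$. Hence

$$\mathbb E(N+1)^{-1}\le\kappa/\{np(h)\}\le\kappa h^4 .$$

Given the selected set, the values $W_j-\mu(D_j)$ are i.i.d. copies of $X+V$. Here $V$ is independent of $X$, with $\mathbb EV^2\le\kappa^2h^2$ and $\mathbb EV^4\le Ch^4$. The sequence $h_n$ is bounded. So for $N\ge2$ the sample variance has conditional bias at most $\kappa^2h^2$ and conditional variance at most $C/N$. For $N\le1$ the squared error is at most $L$. The risk is therefore at most $C\{h^4+\mathbb E(N+1)^{-1}\}\le Ch^4$. ∎

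**Proof of Lemma 5.1.** Put $\eta=1-1/\kappa$ and choose an integer $N\ge4/\eta$. Set $N_0=16\pi N$ and $\vartheta_1=1-\eta/18$. By scaling we may assume $\omega=1$. Take $g$ upper semicontinuous, with a mode $x_0$ and maximum $M\le1/\sigma\le1/N_0$.

Let $\ell$ be the length of the interval $A=\{g\ge M/2\}$. By log-concavity, $\{g\ge2^{-l}M\}\subset x_0+l(A-x_0)$ for $l\ge1$. Hence

$$1=\int g\le\sum_{l\ge1}2^{1-l}M\,l\ell=4M\ell,$$

so that $\ell\ge4\pi N$.

Define

$$w_\pm(x)=\int_0^\infty g(x\pm y)\sin y\,dy .$$

Both functions have locally absolutely continuous derivatives and solve $w''+w=g$ almost everywhere.

For $x\ge x_0$, the function $y\mapsto g(x+y)$ is nonincreasing. It is therefore a mixture of indicators of intervals $[0,b]$, with total weight at most $g(x)$. Since $\int_0^b\sin y\,dy\in[0,2]$, we get $0\le w_+\le2g$ on $[x_0,\infty)$. Likewise $0\le w_-\le2g$ on $(-\infty,x_0]$.

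The difference

$$S(x)=w_+(x)-w_-(x)=\int g(z)\sin(z-x)\,dz$$

is a sinusoid of amplitude $|g^{ft}(1)|$. This amplitude is at most $2M$, the total variation of $g$.

Let $k_0$ be the convolution of two uniform densities on intervals of length $2\pi N$, translated so that its support starts at the left end of $A$. Its support lies in $A$, and

$$k_0\le(2\pi N)^{-1},\qquad|k_0'|\le(2\pi N)^{-2}.$$

Moreover, $k_0^{ft}$ has a double zero at $1$. Let $\chi$ be the distribution function of $k_0$, and put

$$w=\chi w_++(1-\chi)w_-,\qquad g^{(0)}=w+w''=g+2k_0S'+k_0'S .$$

Outside $A$ we have $0\le w\le2g$ and $g^{(0)}=g$. On $A$ we have $|w|\le4M\le8g$ and $|g^{(0)}-g|\le M/N\le\eta g/2$.

Integration by parts and the double zero give

$$\int(g^{(0)}-g)=\int k_0S'=0,\qquad\int x\,(g^{(0)}-g)=\int k_0\,(xS'-S)=0 .$$

So $g^{(0)}$ is a density with the mean of $g$. As $|w|\le8g$, we may take Fourier transforms to obtain $(g^{(0)})^{ft}(t)=(1-t^2)w^{ft}(t)$. It follows that $w$ also has integral one and the mean of $g$.

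Finally, put $g^{(1)}=\vartheta_1g^{(0)}+(1-\vartheta_1)w$. It has the required transform and mean, and

$$|g^{(1)}-g|\le\{\eta/2+9(1-\vartheta_1)\}g=\eta g .$$

Since $1-\eta=1/\kappa$ and $1+\eta\le\kappa$, the lemma follows. ∎

We use Assouad's lemma in the following form; see Tsybakov (2009, Theorem 2.12). Suppose that models are indexed by $\{0,1\}^M$, and that the squared Hilbert distance between their parameters is $\rho$ times the Hamming distance. If the $\chi^2$-divergence between the one-subject laws of neighboring models is at most $C/n$, then the minimax squared risk is at least $cM\rho$. The case $M=1$ is the two-point bound.

**Proof of Theorem 5.1.** Let $f_0(x)=e^{-x}/(1+e^{-x})^2$ be the logistic density. It satisfies $f_0''=f_0(1-6f_0)$, so $|f_0''|\le f_0$. Fix $h\in(0,1]$, put $\omega=N_0/h$, and define

$$f_{X,k}=f_0+\vartheta_k\omega^{-2}f_0'',\qquad k=0,1 .$$

These are densities between $f_0/2$ and $2f_0$. For large $L$ they belong to $\mathcal S(\beta,L)\cap\mathcal M(L)$, whatever the value of $h$. Their variances differ by $2(1-\vartheta_1)\omega^{-2}$. Their $L_2$-distance is $(1-\vartheta_1)\omega^{-2}\|f_0''\|_{L_2(\mathbb R)}$.

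Define the error law $G^{(k)}$ as follows. The variable $D$ has the same law as under $G_*$. Given $D=d$, the variable $U$ has density $g_d$ if $\sigma(d)\le h$, and the density $g_d^{(k)}$ of Lemma 5.1 otherwise. The construction in the lemma is explicit and measurable in $d$. It preserves conditional means, so $G^{(k)}\in\mathcal G_N(G_*,\kappa)$.

Let $\mathbb P_k$ be the law of $(W,D)$ under $(f_{X,k},G^{(1-k)})$. If $\sigma(d)>h$, the conditional characteristic function of $W$ equals

$$(1-\vartheta_0t^2/\omega^2)(1-\vartheta_1t^2/\omega^2)\,f_0^{ft}(t)\,w_d^{ft}(t)$$

in both models. If $\sigma(d)\le h$, the conditional densities are $f_{X,k}*g_d$. Convolution does not increase the $\chi^2$-divergence, so

$$\chi^2(\mathbb P_0,\mathbb P_1)\le p(h)\int\frac{(f_{X,0}-f_{X,1})^2}{f_{X,1}}\le2p(h)\,\omega^{-4}\le p(h)h^4 . \tag{6.7}$$

Take $h=\min(1,h_n/2)$. Then the right side of (6.7) is at most $1/n$, and $h\ge ch_n$ because $h_n\le h_1$. The two-point bound gives both assertions. ∎

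**Proof of Theorem 5.2.** Let $H\ne0$ be a $C^\infty$ function supported in $[0,1]$, whose moments vanish from order zero up to a sufficiently high order. For an integer $M$ and $b=1/M$, put $H_j(x)=H(x/b-j)$ and

$$f_\theta=f_0+c\,b^\beta\sum_{j=0}^{M-1}\theta_jH_j,\qquad\theta\in\{0,1\}^M .$$

For small $c$ these are densities with $f_\theta\ge f_0/2$. For each integer $l\ge0$, the $l$th derivative of $f_\theta-f_0$ has $L_2$-norm $O(b^{\beta-l})$. Splitting the Sobolev integral at $|t|=1/b$ then shows that $f_\theta\in\mathcal S(\beta,L)$ for large $L$. By Assouad's lemma, the risk is at least $cb^{2\beta}$ whenever neighboring models have $\chi^2\le C/n$.

Suppose first that $|U|\le1$. Then $H_j*\nu_d$ is supported in $[-1,2]$, and $f_\theta*\nu_d\ge c$ there. Put $I(t)=\mathbb E|\nu_D^{ft}(t)|^2$. Parseval's identity gives, for neighboring models,

$$\chi^2\le Cb^{2\beta+1}\int|H^{ft}(t)|^2\,I(t/b)\,dt . \tag{6.8}$$

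(i) Let $P(\Delta\le u)=u^\gamma$ on $[0,1]$. Let $V$ be independent of $\Delta$, with the smooth log-concave density $f_V(v)\propto\exp\{-1/(1-v^2)\}$ on $(-1,1)$. Put $a_1=-a_2=\mathbb E\Delta/2$ and

$$\varepsilon_1=a_1-\Delta(1-V)/2,\qquad\varepsilon_2=a_2+\Delta(1+V)/2 .$$

Then $U=\Delta V/2$ and $D=a_1-a_2-\Delta$. The resulting law $G_*$ belongs to $\mathcal G_C(\gamma,B)$, and

$$I(t)=\int_0^1\gamma u^{\gamma-1}|f_V^{ft}(tu/2)|^2du\le C|t|^{-\gamma}.$$

By (6.8), $\chi^2\le Cb^{2\beta+\gamma+1}$. The choice $b\asymp n^{-1/(2\beta+\gamma+1)}$ gives the first term.

The same $G_*$ is a reference law in (N), with $h_n\asymp n^{-1/(\gamma+4)}$. The laws $G^{(k)}$ of the previous proof keep its support, its conditional means and its law of $D$. They therefore belong to $\mathcal G_C(\gamma,B)$, and that proof gives the second term.

(iii) Given $D$, the variable $U$ is uniform on an interval of length $\ell=1-|D|$, and $\ell$ has density $2\ell$ on $[0,1]$. Thus

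$$I(t)\le\int_0^12\ell\min\{1,4/(t\ell)^2\}\,d\ell\le Ct^{-2}\log(2+|t|).$$

Now (6.8) gives $\chi^2\le Cb^{2\beta+3}\log(2/b)$, and we take $b\asymp(n\log n)^{-1/(2\beta+3)}$.

(ii) Here $F(x,y)=(x-i)^{-\alpha}(y+i)^{-\alpha}$ and $F_0(x)=(x-i)^{-\alpha}$. Taylor's formula gives (S) for large $B$.

The data are equivalent to $D$ together with $X+\min(\varepsilon_1,\varepsilon_2)$. Given $D=d\ne0$, the minimum has density proportional to $e^{-2x}x^{\alpha-1}(x+|d|)^{\alpha-1}$ on $(0,\infty)$. With $s=2+z$, its Laplace transform at $z$ is proportional to

$$s^{-\alpha}\int_0^\infty e^{-v}v^{\alpha-1}\Big(1+\frac v{|d|s}\Big)^{\alpha-1}dv .$$

For $a>0$ and $\alpha\ge1$, the function

$$(1+a/s)^{\alpha-1}=\exp\Big\{(\alpha-1)\int_0^\infty e^{-sx}\,\frac{1-e^{-ax}}x\,dx\Big\}$$

is the Laplace transform of a positive measure. So each conditional law has the gamma density $k_\alpha$, of shape $\alpha$ and rate $2$, as a convolution factor.

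We have $k_\alpha*f_\theta\ge ce^{-|x|}$, and $k_\alpha*H_j$ vanishes on the negative axis. Hence

$$\chi^2\le Cb^{2\beta}\int(k_\alpha*H_j)^2(x)\,e^x\,dx\le Cb^{2\beta+2}\int|t-i/2|^{-2\alpha}\,\big|H^{ft}\{b(t-i/2)\}\big|^2dt .$$

Smoothness and the vanishing moments give $|H^{ft}(\zeta)|\le C|\zeta|^\alpha/(1+|\zeta|)$ for $|\mathrm{Im}\,\zeta|\le1$. Thus $\chi^2\le Cb^{2\beta+2\alpha+1}$, and we take $b\asymp n^{-1/(2\beta+2\alpha+1)}$. ∎

**Verification of examples (c) and (d).** In (c), the joint density is smooth up to the boundary on each quadrant, with exponentially decaying derivatives.

For the Gaussian copula this needs a short argument. Take unit scale, and let $z(e)$ be the normal score of $e>0$. Then $z^2\sim2e$ as $e\to\infty$. Also $z'=R(z)$, where $R$ is Mills' ratio, and $R'=zR-1$. So all derivatives of $z$ grow at most polynomially, while the bivariate normal density of the scores decays exponentially.

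Let $k$ be a function of one variable that is smooth on either side of zero, with exponentially decaying derivatives. Write $[\,\cdot\,]$ for the jump at zero. Integration by parts gives

$$k^{ft}(s)=\sum_{l=0}^{\alpha+K-1}[k^{(l)}]\,(i/s)^{l+1}+(i/s)^{\alpha+K}\,(k^{(\alpha+K)})^{ft}(s).$$

Apply this to the joint density in each variable, and to the marginal density. The jumps of order less than $\alpha-1$ across either axis vanish identically, which yields the expansions in (S). Moreover, $|P_0(0)|=|[f_\varepsilon^{(\alpha-1)}]|>0$, and $|P(0,0)|$ equals $|P_0(0)|^2$ times the copula density at the point corresponding to the origin.

In (d), $g_d$ is proportional to $e^{-V_d}$, where

$$V_d(u)=|u+d/2|^r+|u-d/2|^r-2|d/2|^r\ge0 .$$

Hence $\sigma(d)\asymp1/\|g_d\|_\infty=\int e^{-V_d}$. For $1\le r\le2$ we have $V_d(u)\le2|u|^r$, so $\sigma$ is bounded away from zero. For $r>2$ we have $V_d(u)\asymp|d|^{r-2}u^2+|u|^r$, so $\sigma(d)\asymp(1+|d|)^{1-r/2}$. Since $-\log G_*(|D|>d)\asymp d^r$ as $d\to\infty$, it follows that $-\log p(h)\asymp h^{-2r/(r-2)}$ as $h\to0$. This gives $h_n^4\asymp(\log n)^{-2(r-2)/r}$. ∎
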